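\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{cancellation}{Cancellation Bound}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Hit}{\mathcal{Z}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\coRP}{\mathsf{coRP}}
\newcommand{\NPRP}{\mathsf{NP}^{\mathsf{RP}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}

\title[A fixed-parameter algorithm for subspace reachability]{A randomized fixed-parameter algorithm for subspace reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The subspace Orbit Problem asks whether the orbit of a rational vector under a rational matrix meets a given rational subspace $U$. We give a randomized algorithm with one-sided error that solves the problem, and finds all hitting times, in time $g(t)\ell^{O(1)}$. Here $t=\dim U$, $\ell$ is the input length and $g$ is computable. The ambient dimension and the spectrum are unrestricted, so the problem lies in $\coRP$ for every fixed $t$. The proof imports a cancellation bound from a recent preprint of Baccetti. Without that bound, we prove membership in $\coRP$ for $t\le 3$, and for $t\le 2\log_2\delta-2$ where $\delta$ is the inherent dimension of the orbit. Also without it, we find the hitting times up to a given $N$ in randomized time $2^t(\ell+\log N)^{O(1)}$. The last factor $2^t$ cannot be replaced by $2^{o(t)}$ unless the randomized Exponential Time Hypothesis fails.
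\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

\subsection{Orbit Problem Overview}

An instance of the \emph{subspace Orbit Problem} consists of a matrix $A\in\QQ^{d\times d}$, a vector $x\in\QQ^d$ and a basis of a subspace $U\subseteq\QQ^d$. One must decide whether the set of \emph{hitting times}
\[
\Hit=\{n\in\NN: A^nx\in U\},\qquad \NN=\{0,1,2,\dots\},
\]
is nonempty. Kannan and Lipton \cite{KL} raised this question after giving a polynomial-time algorithm for targets consisting of one point. When $U$ is a hyperplane, it is Skolem's Problem on the zeros of linear recurrence sequences.

Write $t=\dim U$. Chonev, Ouaknine and Worrell \cite{COW} placed the problem in $\mathsf P$ for $t=1$ and in $\NPRP$ for $t=2,3$. Everett \cite[Theorem 1]{Everett} restricted the position of $U$ instead of its dimension. He attached to $A$ and $x$ a subspace $W$ that attracts the orbit in real projective space, and obtained decidability when $W\cap U=\{0\}$. Bacik and Varonka \cite{BV} introduced the \emph{inherent dimension} of the orbit, which can be written as
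\[
\delta=\min_{q\ge1}\ \dim\operatorname{span}\{A^{d+qk}x:k\in\NN\}.
\]
They proved decidability for $t\le2\log_3\delta$, with an $\NPRP$ bound for their reduced instances when $t$ is also bounded.

In December 2026, preprints of Baccetti \cite{Baccetti} and of Jian and He \cite{JH} gave decision procedures for Skolem's Problem in all orders. Decidability of the subspace Orbit Problem follows by summing the squares of the equations of $U$. Neither procedure comes with a complexity bound. This leaves the quantitative question suggested by the theorem of Kannan and Lipton: can a target of fixed dimension be handled in polynomial time, whatever the ambient dimension? We show that it can, if randomization is allowed.

\subsection{Statement of Results}

Let $\ell\ge2$ be the bit length of the instance. We say that a randomized algorithm \emph{computes} a subset of $\NN$ if it outputs, in binary, finitely many integers and arithmetic progressions whose union always contains the subset, and equals it with probability at least $1/2$. Computing $\Hit$ in polynomial time thus places the Orbit Problem in $\coRP$.

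Our main theorem uses one recent result as a black box. This is the Cancellation Bound \cite[Theorem 2.1]{Baccetti}, stated in Section \ref{secHeights}. It comes from a preprint, and we do not reprove it.

\begin{theorem}[using the Cancellation Bound]\label{thmMain}
There are a computable function $g$ and a randomized algorithm that computes $\Hit$, for every instance $(A,x,U)$, in time $g(t)\,\ell^{O(1)}$. The exponent is an absolute constant. In particular, for each fixed $t$, the subspace Orbit Problem in arbitrary ambient dimension lies in $\coRP$.
\end{theorem}

Compared with \cite[Theorem 1]{Everett}, there is no hypothesis on $x$ or on $W\cap U$. Compared with the decidability that follows from \cite{Baccetti,JH}, what is new is the running time.

Our other results do not use the Cancellation Bound. To state the first, put $\psi_0(t)=t$ for $0\le t\le3$ and $\psi_0(t)=2\psi_0(t-2)$ for $t\ge4$, and let
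\[
\psi(t)=\psi_0(t)+\psi_0(t-3)+\psi_0(t-6)+\cdots,
\]
where the sum runs over nonnegative arguments. Both functions are strictly increasing, and $\psi$ begins $0,1,2,3,5,8,11,17$. Since $\psi_0(t)\le3\cdot2^{(t-3)/2}$, we have $\psi(t)<1.65\cdot2^{t/2}$.

\begin{theorem}\label{thmClassical}
There is a randomized algorithm that computes $\Hit$ in time $\ell^{O(1)}$ for all instances with $t\le3$ or $\delta>\psi(t)$. The Orbit Problem for these instances therefore lies in $\coRP$.
\end{theorem}

The condition $\delta>\psi(t)$ holds if $t\le2\log_2\delta-2$. It also holds throughout the range $t\le2\log_3\delta$ of \cite{BV}, and for the further pairs $(\delta,t)=(6,4),(9,5),(12,6)$ decided there. Thus Theorem \ref{thmClassical} lowers the $\NPRP$ bounds of \cite{COW} and \cite{BV} to $\coRP$, and in the second case it does not require $t$ to be bounded.

Both theorems rest on a search procedure for a bounded interval of time.

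\begin{theorem}\label{thmBounded}
There is a randomized algorithm that, given any instance and an integer $N\ge1$ in binary, computes $\Hit\cap[0,N]$ in time $2^t(\ell+\log N)^{O(1)}$.
\end{theorem}

\begin{proposition}\label{propLower}
Assume the randomized Exponential Time Hypothesis. Then no randomized algorithm decides whether $\Hit\cap[0,N]$ is nonempty in time $2^{o(t)}(\ell+\log N)^{O(1)}$, even for permutation matrices $A$.
\end{proposition}

\subsection{Overview of Techniques}

Skolem's $p$-adic method splits time into residue classes on which $A^nx$ is an analytic function of $n$. The modulus is the order of $A$ modulo $p$. This can be exponential in $d$, which is why the resulting algorithm of Bacik, Ouaknine and Worrell \cite{BOW} needs $d$ to be fixed.

We never determine the class of $n$ modulo this order. Suppose for simplicity that $A$ is multiplication by a unit $\omega\tau$ of a $2$-adic ring and that $x=1$, where $\omega$ has odd order and $\tau\equiv1\pmod4$. If $\omega^n\tau^n\in U$, then $\omega^n$ reduces modulo $2$ to one of the $2^t$ points in the reduction of $U$. A root of unity of odd order can be recovered from its reduction. Hence we can list $2^t$ possible values $\xi$ of $\omega^n$ without computing a discrete logarithm. For each of them, $\xi\tau^s\in U$ is an analytic condition on $s\in\ZZ_2$, and the binary digits of $n$ can be read off from its solutions.

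Three points require work. The eigenvalues may have different $2$-adic sizes. Some of their quotients may be roots of unity, which can create infinite progressions of hitting times. Finally, polynomially many $2$-adic digits must suffice, although $\omega$ may have exponential order.

It remains to bound the hitting times outside the progressions. If $\delta$ is large compared with $t$, then $U$ has so many equations that one of them has very few dominant roots, and Baker's method applies. Otherwise, after grouping terms, the equations lie in a number field of degree bounded in terms of $t$. Only in this last case do we use the Cancellation Bound.

\subsection{Related Work}

The closest algorithmic result is that of \cite{BOW}: for recurrences of fixed order, the existence of a zero in $[0,N]$ can be decided in $\coRP$. From that paper we take the plan of isolating candidates by a search through $p$-adic discs (Lemma \ref{lemDiscs}) and checking them by identity testing. Sorting solutions by their reductions on the target is familiar from the Skolem--Chabauty method. Lemma \ref{lemFrobenius} uses the classical comparison between a Frobenius conjugate and a power, as in work on approximation by roots of unity; see \cite{Buium,TV}.

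Lemmas \ref{lemDominant} and \ref{lemLargeDelta} follow the strategy of \cite{BV}, which is to eliminate roots until the results of Mignotte, Shorey and Tijdeman \cite{MST} and Vereshchagin \cite{Ver} apply. The pairing of an absolute value with its complex conjugate appears in Bacik's treatment of order four \cite{Bacik}. We give full proofs because we need bounds that are uniform in $t$ and allow root-of-unity quotients.

The Cancellation Bound is derived in \cite{Baccetti} from work of OpenAI on Vojta's conjecture \cite{OpenAI}. Baccetti reports a Lean formalization, and records an earlier announcement of the decidability of Skolem's Problem by Alp\"oge and a collaborator. Our lower bound uses cycles of prime length, as do the hardness proofs for Skolem's Problem that go back to \cite{BP}.

\section{Preliminary results}

This section contains the lemmas from which the theorems are assembled. Sections \ref{secPeriodic} and \ref{secSporadic} construct lists of candidate hitting times, and Section \ref{secSize} says how far the lists must reach.

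We write $\poly$ for a quantity bounded by $\ell^c$, where $c$ is an effective absolute constant that may change between occurrences. The letter $c$ in an estimate is used in the same way. We first put the instance into the polynomial form used in \cite{KL,COW}.

\begin{lemma}\label{lemNormal}
Suppose $A^dx\ne0$. In polynomial time one can compute a nonconstant monic $f\in\ZZ[X]$ with $f(0)\ne0$ and a subspace $U'$ of $R=\QQ[X]/(f)$ with $\dim U'\le t$, such that
\[
A^{d+n}x\in U\iff\theta^n\in U'\qquad(n\in\NN),
\]
where $\theta$ is the class of $X$. Moreover $\delta=\min_{q\ge1}\dim\QQ[\theta^q]$.
\end{lemma}

\begin{proof}
Scaling $A$ changes neither $\Hit$ nor $\delta$, so take $A$ integral. Let $f$ be the monic polynomial of least degree with $f(A)A^dx=0$. It divides the characteristic polynomial, so it lies in $\ZZ[X]$. Since $A$ is invertible on the image of $A^d$, we have $f(0)\ne0$. The map $R\to\QQ^d$ given by $y\mapsto y(A)A^dx$ is injective and sends $\theta^n$ to $A^{d+n}x$. Let $U'$ be the preimage of $U$.
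\end{proof}

For the rest of this section we write $U$ for $U'$ and $d$ for $\deg f$, and a hitting time is an $n\in\NN$ with $\theta^n\in U$. The word \emph{root} by itself means a root of $f$. We write $m_\lambda$ for the multiplicity of a root $\lambda$, and $K\subset\CC$ for the splitting field. We fix an embedding $\overline\QQ\to\overline\QQ_2$ and let $v$ be the valuation on $\overline\QQ_2$ with $v(2)=1$.

\subsection{Algebraic numbers and heights}\label{secHeights}

Let $h$ be the absolute logarithmic Weil height. All absolute values extend the usual or a $p$-adic absolute value of $\QQ$. We use the following facts freely; see \cite[Chapter 3]{Wald}.
\begin{enumerate}
\item[(H1)] Conjugates have equal height, and $h(\alpha^n)=|n|h(\alpha)$. If $P$ is a nonzero integer polynomial, then $h(P(\alpha_1,\dots,\alpha_m))\le\log\|P\|_1+\sum_i\deg_{X_i}(P)h(\alpha_i)$.
\item[(H2)] A zero of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of the coefficients.
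\item[(H3)] If $\alpha\ne0$ has degree at most $D$, then $\bigl|\log|\alpha|\bigr|\le Dh(\alpha)$ for every absolute value.
\item[(H4)] Let $\alpha\neq0$ have degree at most $D$, where $D\ge2$. Either $\alpha$ is a root of unity of order at most $2D^2$, or $h(\alpha)\ge D^{-c}$.
\end{enumerate}
In particular the roots have height $\poly$. So does any determinant of size $\poly$ whose entries have height $\poly$.

Factoring polynomials over number fields takes deterministic polynomial time. The same is true of computing an order that is maximal at $2$, the primes above $2$, and their valuations and residue fields \cite{Lenstra,BuL}. Our algorithm works only in fields generated by at most two roots. The field $K$ occurs only in proofs.

We need an estimate for two logarithms in which the residue field enters only through the order of one element.

\begin{lemma}\label{lemBaker}
Let $\alpha,\beta$ be nonzero elements of height at most $H$ in a number field of degree at most $D$, where $D,H\ge2$ and $\alpha$ is not a root of unity. Let $|\cdot|$ be an absolute value with $|\alpha|=1$. Put $E=1$ if it is archimedean. If it is $p$-adic, put $E=po$, where $o$ is the multiplicative order of $\alpha$ in the residue field. If $n\ge3$ and $\alpha^n\ne\beta$, then
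\[
\log|\alpha^n-\beta|\ge-(DHE\log n)^c.
\]
\end{lemma}

\begin{proof}
In the archimedean case, the theorem of Baker and W\"ustholz \cite{BW} gives $\log|\alpha^n\beta^{-1}-1|\ge-cD^6H^2\log n$, and (H3) bounds $|\beta|$ from below.

In the $p$-adic case we may assume $|\alpha^n-\beta|<1$. Then $\alpha$ and $\beta$ are units, and both $\alpha^o$ and $\beta^o$ reduce to $1$. For multiplicatively independent units with this property, Bugeaud and Laurent \cite[Th\'eor\`eme 3]{BL} give $v_p(\alpha^n-\beta)\le c\,oD^4H^2\log^4(pn)$, where $v_p(p)=1$. This suffices.

Suppose $\alpha$ and $\beta$ are dependent. Up to roots of unity in the field, both are powers of one element of the field. By (H4) there are integers $a>0$ and $b$, of absolute value at most $(DH)^c$, with $\beta^a=\alpha^b$. If $na=b$, then $n\le(DH)^c$ and (H3) applies directly to $\alpha^n-\beta$. Otherwise put $m=na-b\ne0$. We have $v_p(\alpha^o-1)\ge1/D$, and taking a $p$th power raises such a valuation $u$ to at least $\min(pu,u+1)$. So for some $p^j\le p^2D$, the number $\alpha_1=\alpha^{op^j}$ satisfies $v_p(\alpha_1-1)\ge2$. Then
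\[
|\alpha^n-\beta|\ge|\alpha^m-1|\ge|\alpha_1^m-1|=|m|_p\,|\alpha_1-1|,
\]
and we apply (H3) to $\alpha_1-1\ne0$.
\end{proof}

For a number field $F$ and $y\in F^\times$, put
\[
\Delta_F=\frac{\log|\operatorname{disc}F|}{[F:\QQ]},\qquad
\rad_F(y)=\frac1{[F:\QQ]}\sum_{\operatorname{ord}_{\mathfrak p}(y)\ne0}\log\mathrm N\mathfrak p.
\]
Then $\rad_F(yz)\le\rad_F(y)+\rad_F(z)$ and $\rad_F(y^m)\le\rad_F(y)\le2h(y)$. The following is the case of a vanishing sum in \cite[Theorem 2.1]{Baccetti}.

\begin{cancellation}
There is a total computable function $C_0:\NN\to\NN$ with the following property. Let $[F:\QQ]\le k$, $1\le s\le k$ and $H\ge0$. Suppose $y_1,\dots,y_s\in F^\times$ have sum zero, $h(y_i)\le kH$ for all $i$, and $h(y_i/y_j)\ge H$ for $i\ne j$. Then
\[
H\le C_0(k)\Bigl(1+\Delta_F+\sum_i\rad_F(y_i)\Bigr).
\]
\end{cancellation}

In our application the heights need not be comparable. We remove that hypothesis by merging terms.

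\begin{lemma}[using the Cancellation Bound]\label{lemCancel}
There is a computable function $C_1$ with the following property. Let $[F:\QQ]\le k$ and $2\le s\le k$. Suppose $x_1=1,x_2,\dots,x_s\in F^\times$ have sum zero and no nonempty proper subsum vanishes. Then
\[
\max_{a,b}h(x_a/x_b)\le C_1(k)B,\qquad\text{where } B=1+\Delta_F+\sum_a\rad_F(x_a).
\]
\end{lemma}

\begin{proof}
Starting from $\sigma_0=1$, define
\[
k_j=4k/\sigma_j,\qquad c_j=\max(1,C_0(k_j)),\qquad\sigma_{j+1}=\sigma_j/(16k^2c_j),
\]
and put $C_1(k)=1/\sigma_{k^2}$. Let $H_0$ be the maximum in the statement. As $B\ge1$, we may assume $H_0\ge C_1(k)$.

For some $j<k^2$, no $h(x_a/x_b)$ lies in $(\sigma_{j+1}H_0,\sigma_jH_0]$. Since $2\sigma_{j+1}\le\sigma_j$, the condition $h(x_a/x_b)\le\sigma_{j+1}H_0$ is an equivalence relation on the indices. It has at least two blocks. Choose an index $a$ in each block and write the sum over that block as $y_a=x_az_a$. The $y_a$ are nonzero and have sum zero. With $H=\sigma_jH_0/2$,
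\[
h(z_a)\le\log k+k\sigma_{j+1}H_0\le2k\sigma_{j+1}H_0=H/(4kc_j).
\]
Hence $h(y_a)\le2H_0\le k_jH$, and $h(y_a/y_b)\ge2H-h(z_a)-h(z_b)\ge H$ for different blocks. The Cancellation Bound with parameter $k_j$ gives
\[
H\le c_j\Bigl(B+2\sum_ah(z_a)\Bigr)\le c_jB+H/2.
\]
Therefore $H_0\le4c_jB/\sigma_j\le C_1(k)B$.
\end{proof}

\subsection{Linear recurrence sequences}

Call two roots \emph{equivalent} if their quotient is a root of unity. A \emph{class} is an equivalence class of roots. For each class $C$, fix $\lambda_C\in C$ and put $m_C=\max_{\lambda\in C}m_\lambda$.

Let $L$ be the least common multiple of the orders of the quotients of equivalent roots. Each order is at most $2d^4$, so $L\le2^{\poly}$ and $L$ can be computed in polynomial time. The minimal polynomial of $\theta^L$ is $\prod_C(X-\lambda_C^L)^{m_C}$. Inequivalent roots have distinct $q$th powers for every $q\ge1$, so
\[
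\delta=\dim\QQ[\theta^L]=\sum_Cm_C.
\]

A hitting time $n$ is \emph{periodic} if $\theta^n\QQ[\theta^L]\subseteq U$, and \emph{sporadic} otherwise. Since $\theta^L$ is invertible in $\QQ[\theta^L]$, the periodic hitting times form full residue classes modulo $L$ in $\NN$. An integer $n\in\NN$ is a periodic hitting time exactly when $n,n+L,\dots,n+(d-1)L$ are all hitting times.

Fix a set $\mathcal W$ of at most $d$ linear forms on $R$ whose common kernel is $U$, with integer coefficients of length $\poly$ in the basis $1,\theta,\dots,\theta^{d-1}$. Taylor expansion at the roots gives an isomorphism
\begin{equation}\label{eqSplit}
R\otimes K\cong\prod_\lambda K[\eta]/(\eta^{m_\lambda}),\qquad\theta\mapsto\bigl(\lambda(1+4\eta)\bigr)_\lambda.
\end{equation}
Let $e_\lambda$ be the idempotent of the factor at $\lambda$, and put $e_C=\sum_{\lambda\in C}e_\lambda$. The elements $b_{\lambda,j}=e_\lambda\log(1+4\eta)^j/j!$ with $0\le j<m_\lambda$ form a basis, and
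\[
\theta^n=\sum_{\lambda,j}n^j\lambda^nb_{\lambda,j}.
\]
For $w\in\mathcal W$ put $p^w_\lambda(X)=\sum_jw(b_{\lambda,j})X^j$. Then $w(e_\lambda\theta^n)=p^w_\lambda(n)\lambda^n$. These polynomials are uniquely determined by $w(1),\dots,w(\theta^{d-1})$ through a confluent Vandermonde system. Hence their coefficients have height $\poly$, and any automorphism $\sigma$ of $K$ sends $p^w_\lambda$ to $p^w_{\sigma\lambda}$.

Grouping equivalent roots, define
\[
P^w_{C,n}(X)=\sum_{\lambda\in C}(\lambda/\lambda_C)^np^w_\lambda(X).
\]
This has degree less than $m_C$ and depends on $n$ only modulo $L$, and
\begin{equation}\label{eqClass}
w(e_C\theta^n)=P^w_{C,n}(n)\lambda_C^n.
\end{equation}
Its coefficients have height $\poly$ uniformly in $n$, because roots of unity have height zero. They lie in $\QQ(\lambda_C)$, because an automorphism fixing $\lambda_C$ permutes $C$.

Call $C$ \emph{active at $n$} if $P^w_{C,n}\ne0$ for some $w\in\mathcal W$. If no class is active at $n$, then by \eqref{eqClass} the whole residue class of $n$ modulo $L$ consists of hitting times. So some class is active at each sporadic hitting time.

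\subsection{Locating the periodic hitting times}\label{secPeriodic}

There may be exponentially many residues modulo $L$. The dimension of $U$ rules out nearly all of them.

\begin{lemma}\label{lemPeriodic}
In deterministic time $2^t\poly$ one can compute a list of residues modulo $L$ that contains the residue of every periodic hitting time.
\end{lemma}

\begin{proof}
Put two roots in the same \emph{family} if one is equivalent to a conjugate of the other. Families are stable under Galois conjugation, so they give a decomposition $R=\bigoplus_ie_iR$ with rational idempotents $e_i$. The spectra of $\theta^L$ on different summands are disjoint, so $e_i\in\QQ[\theta^L]$. Put $U_i=U\cap e_iR$ and $t_i=\dim U_i$. Then $\sum_it_i\le t$, and every periodic hitting time $n$ satisfies $e_i\theta^n\in U_i$.

Choose a root $\lambda_i$ in each family. List the roots equivalent to one of the $\lambda_i$ as $\mu_1,\dots,\mu_s$, with $\mu_b$ equivalent to $\lambda_{i(b)}$. Let $\zeta_b=\mu_b/\lambda_{i(b)}$ have order $o_b$. Every class is conjugate to the class of some $\lambda_i$, so $L=\operatorname{lcm}(o_1,\dots,o_s)$. Let $L_0\le2d^4$ be the largest power of $2$ dividing $L$, and put $L_a=\operatorname{lcm}(L_{a-1},o_a)$ for $1\le a\le s$.

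Elements of $R$ can be evaluated at the roots. Call a residue $r$ modulo $L_a$ \emph{admissible at level $a$} if for each $i$ there is $y_i\in U_i$ such that
\begin{equation}\label{eqAdmissible}
y_i(\lambda_i)\ne0,\qquad y_i(\mu_b)=\zeta_b^r\,y_i(\lambda_i)\quad\text{for all $b\le a$ with $i(b)=i$}.
\end{equation}
Each equation lives in a field of degree at most $d^2$, and amounts to at most $d^2$ rational linear equations on $y_i$. Admissibility can therefore be tested in polynomial time. A periodic hitting time $n$ is admissible at every level, as we may take $y_i=e_i\theta^n$.

We claim that at most $2^tL_0$ residues are admissible at level $a$. For each such $r$ choose $y_i$ as in \eqref{eqAdmissible}, scaled by a power of $2$ so that $0\le v(y_i(\lambda_i))<1$. Let $Y_i(r)$ be the vector consisting of $y_i(\lambda_i)$ and the values $y_i(\mu_b)$ in \eqref{eqAdmissible}. As $r$ varies, the $Y_i(r)$ generate a free abelian group $\Lambda_i$ of rank at most $t_i$. All entries of its vectors have nonnegative valuation.

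Suppose that $r\equiv r'\pmod{L_0}$ and that $Y_i(r)\equiv Y_i(r')\pmod{2\Lambda_i}$ for all $i$. Fix $b\le a$, and let $u,u'$ be the first entries of $Y_{i(b)}(r)$ and $Y_{i(b)}(r')$. Both $u-u'$ and $u\zeta_b^r-u'\zeta_b^{r'}$ have valuation at least $1$. Hence
\[
v(\zeta_b^{r-r'}-1)\ge1-v(u)>0,
\]
so the order of $\zeta_b^{r-r'}$ is a power of $2$. That order is also odd, since $L_0$ divides $r-r'$. Thus $o_b$ divides $r-r'$ for all $b\le a$, and $r\equiv r'\pmod{L_a}$. This proves the claim.

The algorithm starts with all residues modulo $L_0$. At level $a$ it lifts each surviving residue in all of the at most $o_a\le2d^4$ ways, and keeps the admissible lifts. By the claim it performs $2^t\poly$ tests in total.
\end{proof}

\subsection{The Orbit Problem over the $2$-adic numbers}\label{secSporadic}

We now search for the sporadic hitting times. The first lemma will control the precision of the search. Its bound does not depend on the order of $\omega$.

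\begin{lemma}\label{lemFrobenius}
Let $\alpha$ be an algebraic number of degree at most $D$ that is not a root of unity, with $v(\alpha)=0$. Then every root of unity $\omega$ of odd order satisfies
\[
v(\alpha-\omega)\le D^2\,(3h(\alpha)+\log2)/\log2.
\]
\end{lemma}

\begin{proof}
Let $\varphi\in\operatorname{Gal}(\overline\QQ_2/\QQ_2)$ lift the Frobenius automorphism. It preserves $v$, and $\varphi(\omega)=\omega^2$. Hence
\[
\beta=\varphi(\alpha)-\alpha^2=\varphi(\alpha-\omega)-(\alpha-\omega)(\alpha+\omega)
\]
satisfies $v(\beta)\ge v(\alpha-\omega)$. Now $\varphi(\alpha)$ is a conjugate of $\alpha$, so its height is $h(\alpha)$, whereas $h(\alpha^2)=2h(\alpha)>h(\alpha)$. Thus $\beta\ne0$. It has degree at most $D^2$ and height at most $3h(\alpha)+\log2$, and (H3) applies.
\end{proof}

The next lemma is a version of the disc search of \cite{BOW}.

\begin{lemma}\label{lemDiscs}
Let $V,J$ be positive integers and put $\rho=V(J+1)+1$. Let $G(s)=\sum_jg_js^j$ with $g_j\in2^j\ZZ_2$, and suppose $v(G(s_0))\le V$ for some $s_0\in\ZZ_2$. From $G$ modulo $2^\rho$ one can compute, in time $\rho^{O(1)}$, a list of at most $V$ integers that contains every integer $k\in[0,2^J)$ with $v(G(k))\ge\rho$.
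\end{lemma}

\begin{proof}
Let $\mu=\min_jv(g_j)$, and let $\nu$ be the last index attaining this minimum. Then $\nu\le\mu\le V$. By the Weierstrass preparation theorem,
\[
G(s)=2^\mu G_0(s)\prod_{i=1}^\nu(s-z_i),
\]
where $z_i\in\overline\QQ_2$ and $v(z_i)\ge0$, and $G_0\in1+2\ZZ_2[[s]]$ has coefficients tending to zero. For $0\le j\le J$, call a residue $a$ modulo $2^j$ \emph{live} if $v(a-z_i)\ge j$ for some $i$. There are at most $\nu$ live residues for each $j$, and reductions of live residues are live. If $v(G(k))\ge\rho>\mu+\nu J$, then $k$ is live modulo $2^J$.

The least valuation of a coefficient of $G(a+2^js)$ is
\[
\mu+\sum_i\min(v(a-z_i),j)<\rho.
\]
By the factorization, the last index attaining it is the number of $i$ with $v(a-z_i)\ge j$. So we can tell whether $a$ is live from $G$ modulo $2^\rho$, which is a polynomial of degree less than $\rho$. We list the live residues by adding one binary digit at a time.
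\end{proof}

We shall also run this procedure on polynomials that need not satisfy its hypotheses. We stop it as soon as more than $V$ residues survive at some level, so the time bound always holds.

\begin{lemma}\label{lemSporadic}
Given $N\ge1$, one can compute in deterministic time $2^t(\ell+\log N)^{O(1)}$ a list of integers that contains every sporadic hitting time $n\le N$.
\end{lemma}

\begin{proof}
Let $f=\prod_jf_j^{m_j}$ be the factorization into irreducibles, and let $K_j$ be generated by a root $\lambda_j$ of $f_j$. As in \eqref{eqSplit}, identify $R$ with $\prod_jK_j[\eta]/(\eta^{m_j})$ through $\theta\mapsto(\lambda_j(1+4\eta))_j$. Put
\[
\OO=\prod_j\ \prod_{\mathfrak p\mid2}\OO_{\mathfrak p}[\eta]/(\eta^{m_j})\subset R\otimes\QQ_2,
\]
where $\OO_{\mathfrak p}$ is the valuation ring of the completion of $K_j$ at $\mathfrak p$. This ring contains $\theta$. Orders of the $K_j$ that are maximal at $2$ supply a $\ZZ_2$-basis of $\OO$ consisting of elements of $R$ of length $\poly$. We can therefore compute in $\OO/2^a\OO$ and its local factors in time $(\ell+a)^{O(1)}$. After scaling by integers of length $\poly$, we may assume $w(\OO)\subseteq\ZZ_2$ for all $w\in\mathcal W$.

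Fix a sporadic hitting time $n\le N$. In Steps 1--3 we attach some data to $n$. In Step 4 we show that the data can be enumerated and that they lead back to $n$.

\smallskip\noindent\emph{Step 1: Rescaling.}
The valuation $v$ is constant on each class. Let $\kappa$ be its least value on a class active at $n$. Let $\varepsilon$ and $\varepsilon_+$ be the sums of the $e_\lambda$ with $v(\lambda)=\kappa$ and with $v(\lambda)>\kappa$, respectively. Both are idempotents of $\OO$. Classes of valuation less than $\kappa$ are inactive, so \eqref{eqClass} and $\theta^n\in U$ give
\begin{equation}\label{eqTail}
(\varepsilon+\varepsilon_+)\theta^n\in U\otimes\QQ_2.
\end{equation}

Every $v(\lambda)$ has denominator at most $d$. Let $M_0$ be the denominator of $\kappa$, let $2^b$ be the least power of $2$ that is at least $2d$, and put
\[
M=2^bM_0\le4d^2,\qquad\gamma=2^{-\kappa M}\theta^M.
\]
If $v(\lambda)>\kappa$, then $M(v(\lambda)-\kappa)\ge M/(M_0d)\ge2$. Hence $\varepsilon_+\gamma\in2\OO$.

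If $v(\lambda)=\kappa$, the unit $2^{-\kappa M_0}\lambda^{M_0}$ of $\QQ_2(\lambda)$ is a root of unity of odd order times an element $u$ with $v(u-1)\ge1/d$. Squaring $u$ raises $a=v(u-1)$ to at least $\min(2a,a+1)$, so $v(u^{2^b}-1)\ge2$. We obtain
\[
2^{-\kappa M}\lambda^M=\omega_\lambda\tau_\lambda,\qquad\omega_\lambda\text{ of odd order},\quad v(\tau_\lambda-1)\ge2.
\]
Doing this in each local factor gives
\[
\varepsilon\gamma=\omega\tau,\qquad\omega\in(\varepsilon\OO)^\times\text{ of odd order},\quad\tau\in\varepsilon+4\varepsilon\OO,
\]
where $e_\lambda\omega=\omega_\lambda e_\lambda$ whenever $v(\lambda)=\kappa$.

\smallskip\noindent\emph{Step 2: Recovering the root of unity from the target.}
Write $n=r+Mk$ with $0\le r<M$, and suppose $k\ge1$. Put $\xi=\omega^k$ and $y=(\varepsilon+\varepsilon_+)\gamma^k$. By \eqref{eqTail} and Step 1,
\begin{equation}\label{eqLattice}
y\in\Gamma_r:=\OO\cap(\theta^{-r}U\otimes\QQ_2),\qquad y\equiv\xi\tau^k\pmod{2^k\OO}.
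\end{equation}
In particular $\xi\equiv y\pmod{2\OO}$. The image of $\Gamma_r$ in $\OO/2\OO$ has at most $2^t$ elements. To list them, compute a basis of the vectors of $\theta^{-r}U$ that have integer coordinates in our basis of $\OO$, and reduce it modulo $2$.

Let $y'\in\OO$ be any element congruent to $\xi$ modulo $2\OO$. On a local factor whose residue field has $q\le2^d$ elements, we have $\xi^q=\xi$. By induction on $a$,
\begin{equation}\label{eqLift}
\xi\equiv(y')^{q^a}\pmod{2^{a+1}}
\end{equation}
on that factor. So repeated squaring recovers $\xi$ modulo $2^a$ from its residue modulo $2$, in time $(\ell+a)^{O(1)}$. In the same way we compute $\omega$ from $\varepsilon\gamma$, and then $\tau$.

\smallskip\noindent\emph{Step 3: A series that is small at $k$ but not everywhere.}
Choose a class $C$ of valuation $\kappa$ and a form $w\in\mathcal W$ with $P^w_{C,n}\ne0$. Put
\begin{equation}\label{eqSeries}
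G(s)=w(\theta^r\xi\tau^s)=\sum_{i\ge0}w\bigl(\theta^r\xi(\tau-\varepsilon)^i\bigr)\binom si.
\end{equation}
Since $v(4^i/i!)\ge i$, the $i$th summand is a polynomial of degree at most $i$ with coefficients in $2^i\ZZ_2$. Thus $G$ is a power series whose $j$th coefficient lies in $2^j\ZZ_2$. By \eqref{eqLattice},
\begin{equation}\label{eqSmall}
v(G(k))\ge k.
\end{equation}
We claim that $v(G(s_0))\le V$ for some integer $0\le s_0<d$, where $V=\poly$ is an integer depending only on $\ell$.

Let $\lambda,\mu$ be roots of valuation $\kappa$. If they are equivalent, then $\tau_\lambda/\tau_\mu$ is a root of unity congruent to $1$ modulo $4$, and so equals $1$. In that case $\omega_\lambda/\omega_\mu=(\lambda/\mu)^M$. If they are inequivalent, Lemma \ref{lemFrobenius} gives
\begin{equation}\label{eqSeparate}
v(\tau_\lambda-\tau_\mu)=v\bigl((\lambda/\mu)^M-\omega_\lambda/\omega_\mu\bigr)\le\poly.
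\end{equation}
For a class $B$ of valuation $\kappa$, write $\omega_B,\tau_B$ for the values at $\lambda_B$. For $s\in\NN$ we now have
\[
G(s)=\sum_{v(\lambda)=\kappa}\lambda^r\omega_\lambda^k\,p^w_\lambda(r+Ms)\,\tau_\lambda^s
=\sum_B\lambda_B^r\omega_B^k\,P^w_{B,n}(r+Ms)\,\tau_B^s.
\]
Let $P^w_{C,n}$ have degree $j$ and leading coefficient $a_C$. Let $\mathsf S$ be the shift $s\mapsto s+1$. Apply the operator $(\mathsf S-\tau_C)^j\prod_{B\ne C}(\mathsf S-\tau_B)^{m_B}$ to $G$ and evaluate at $0$. The result is
\[
\lambda_C^r\,\omega_C^k\,a_C\,M^j\,j!\,\tau_C^j\prod_{B\ne C}(\tau_C-\tau_B)^{m_B}.
\]
Since $a_C$ has degree at most $d$ and height $\poly$, (H3) and \eqref{eqSeparate} bound the valuation of this product by $\poly$. But the product is a combination of $G(0),\dots,G(d-1)$ with coefficients of nonnegative valuation. The claim follows.

\smallskip\noindent\emph{Step 4: The search.}
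Put $J=\lceil\log_2(N+1)\rceil$ and $\rho=V(J+1)+1$. First list all integers in $[0,4d^2\rho)$. This covers the case $k<\rho$.

Next run through all valuations $\kappa$ of roots, all $r<M$, all elements of the image of $\Gamma_r$ in $\OO/2\OO$, and all $w\in\mathcal W$. There are at most $4d^4\,2^t$ choices. For each, lift the chosen element to some $y'\in\OO$ and use the right side of \eqref{eqLift} as $\xi$, working modulo $2^{2\rho}$. This precision allows the divisions by $i!$ for $i<\rho$, so \eqref{eqSeries} yields $G$ modulo $2^\rho$. Apply the procedure of Lemma \ref{lemDiscs}, and list $r+Mk'$ for each integer $k'$ it returns.

If $k\ge\rho$, consider the choice that belongs to $n$. By Step 3 the hypotheses of Lemma \ref{lemDiscs} hold, and by \eqref{eqSmall} the integer $k<2^J$ is returned. So $n$ is listed.
\end{proof}

\subsection{The size of the sporadic hitting times}\label{secSize}

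Fix a hitting time $n$. Index the coordinates of $K^\delta$ by the pairs $(C,j)$ with $0\le j<m_C$. The linear map
\[
\iota:K^\delta\to R\otimes K,\qquad\iota(Y)=\sum_C\sum_{\lambda\in C}\sum_{j<m_\lambda}(\lambda/\lambda_C)^n\,Y_{C,j}\,b_{\lambda,j},
\]
is injective. So $U_n=\iota^{-1}(U\otimes K)$ has dimension at most $t$. It contains the vector $(n^j\lambda_C^n)_{C,j}$, which $\iota$ sends to $\theta^n$. It is cut out by the forms $w\circ\iota$, whose coefficients are those of the polynomials $P^w_{C,n}$. In particular $U_n\ne K^\delta$ when $n$ is sporadic.

For a set $S$ of classes, put $m(S)=\sum_{C\in S}m_C$. Let $\rk(S)$ be the dimension of the projection of $U_n$ to the $m(S)$ coordinates that belong to $S$. Call an absolute value on $K$ \emph{relevant} if it is archimedean or lies above a prime factor of $f(0)$. At all other absolute values the roots are units. A class $C\in S$ is \emph{dominant in $S$} for a given absolute value if it maximizes $|\lambda_C|$ over $S$.

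\begin{lemma}\label{lemDominant}
There is $N_0=2^{\poly}$, depending only on $\ell$, such that the following holds for every hitting time $n>N_0$. Fix a set $S$ of classes and a relevant absolute value. Let $S'$ consist of the classes of $S$ that are not dominant. Let $T$ consist of at most two dominant classes, or at most three if the absolute value is archimedean. Then
\[
\rk(S'\cup T)=\rk(S')+m(T).
\]
\end{lemma}

\begin{proof}
If the equality fails, some linear form vanishing on $U_n$ is supported on the coordinates of $S'\cup T$ but not on those of $S'$ alone. By Cramer's rule we may take its coefficients to have height $\poly$. Evaluating it gives
\begin{equation}\label{eqRelation}
\sum_{C\in T}Q_C(n)\lambda_C^n=-\sum_{C\in S'}Q_C(n)\lambda_C^n,
\end{equation}
where the $Q_C\in K[X]$ have degree less than $d$ and coefficients of height $\poly$. Discard the classes with $Q_C=0$. Some class of $T$ remains.

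Take $n>2^{\poly}$. Since $h(n)=\log n$, (H2) shows that the remaining $Q_C(n)$ are nonzero. They have height at most $\poly\cdot\log n$. As $[K:\QQ]\le d!$, (H3) gives $\bigl|\log|Q_C(n)|\bigr|\le2^{\poly}\log n$.

For $C\in T$ and $B\in S'$ we have $\log|\lambda_C/\lambda_B|\ge2^{-\poly}$. In the $p$-adic case this holds because the quotient has degree at most $d^2$. In the archimedean case, apply (H3) to $|\lambda_C/\lambda_B|^2-1$, which has degree at most $d^4$ and height $\poly$. Let $z$ be the left side of \eqref{eqRelation} divided by one of its terms. The right side shows that
\begin{equation}\label{eqUpper}
|z|\le\exp\bigl(-n2^{-\poly}+2^{\poly}\log n\bigr).
\end{equation}

We now bound $|z|$ from below. Let $\alpha=\lambda_C/\lambda_{C'}$ with $C\ne C'$ in $T$. Let $\beta\ne0$ have height at most $\poly\cdot\log n$ and degree at most $2$ over $K$. For $n>2^{\poly}$, (H4) gives $h(\alpha^n)>h(\beta)$, so $\alpha^n\ne\beta$. In the $p$-adic case, $p\le|f(0)|$ and the order of $\alpha$ in the residue field is less than $p^{d^2}$. Lemma \ref{lemBaker} therefore gives
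\begin{equation}\label{eqLower}
|\alpha^n-\beta|\ge\exp\bigl(-2^{\poly}(\log n)^c\bigr).
\end{equation}

A bound of the same form holds for $|z|$. If $z$ has one term, then $z=1$. If it has two, then $z=a(\alpha^n+1/a)$ with $h(a)\le\poly\cdot\log n$, and \eqref{eqLower} applies. If it has three, use the embedding into $\CC$ that defines the absolute value, and write $z=a\alpha^n+b\alpha'^{\,n}+1$ with $|\alpha|=|\alpha'|=1$. Then
\begin{align*}
(|a|+|b|+1)\,|z|&\ge\bigl||a\alpha^n+1|^2-|b|^2\bigr|\\
&=\bigl|a\alpha^{2n}+(a\bar a+1-b\bar b)\alpha^n+\bar a\bigr|
=|a|\,|\alpha^n-\beta_1|\,|\alpha^n-\beta_2|.
\end{align*}
Here $\beta_1,\beta_2$ are the zeros of a quadratic polynomial over $K$. They are nonzero and have height at most $\poly\cdot\log n$ by (H2), so \eqref{eqLower} applies to both.

Comparison with \eqref{eqUpper} gives $n\le2^{\poly}(\log n)^c$, and hence $n\le2^{\poly}$.
\end{proof}

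\begin{lemma}\label{lemLargeDelta}
If some sporadic hitting time exceeds $N_0$, then $t\ge4$ and $\delta\le\psi(t)$.
\end{lemma}

\begin{proof}
Let $n>N_0$ be such a time. By \emph{modulus} we mean the usual absolute value on $K\subset\CC$. We first show, by induction on $|S|$, that
\begin{equation}\label{eqLevel}
m(S)\le\psi_0(\rk S)\quad\text{if the $\lambda_C$ with $C\in S$ all have the same modulus.}
\end{equation}
For $|S|\le1$, Lemma \ref{lemDominant} gives $m(S)=\rk S$. Let $|S|\ge2$. By Kronecker's theorem, some relevant absolute value $|\cdot|_1$ is not constant on the $\lambda_C$ with $C\in S$. Define another relevant absolute value by $|y|_2=|\bar y|_1$. The number $\lambda_C\bar\lambda_C$ is the same for all $C\in S$, so $|\lambda_C|_1|\lambda_C|_2$ is constant on $S$. Hence the two sets of dominant classes are disjoint. One of them, say $S_1$, has $m(S_1)\le m(S)/2$. Put $S'=S\setminus S_1$.

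If $|S_1|=1$, Lemma \ref{lemDominant} gives $\rk S=\rk S'+m(S_1)$. Since $\psi_0$ is strictly increasing and integer valued,
\[
m(S)\le\psi_0(\rk S')+m(S_1)\le\psi_0(\rk S).
\]
If $|S_1|\ge2$, apply the lemma to two classes of $S_1$. It gives $\rk S'\le\rk S-2$, and so
\[
m(S)\le2m(S')\le2\psi_0(\rk S-2)\le\psi_0(\rk S).
\]
This proves \eqref{eqLevel}.

Next we show by induction that $m(S)\le\psi(\rk S)$ for every $S$. The empty set is trivial. Otherwise let $S_1$ consist of the classes of largest modulus in $S$, and put $S'=S\setminus S_1$. If $|S_1|\le3$, then $\rk S=\rk S'+m(S_1)$, and we use the strict monotonicity of $\psi$ as above. If $|S_1|>3$, then $\rk S'\le\rk S-3$, and \eqref{eqLevel} gives
\[
m(S)\le\psi_0(\rk S)+\psi(\rk S-3)=\psi(\rk S).
\]

Taking all the classes, we get $\delta\le\psi(\dim U_n)\le\psi(t)$. If $t\le3$, the first inequality reads $\delta\le\dim U_n$. This is impossible because $n$ is sporadic.
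\end{proof}

\begin{lemma}[using the Cancellation Bound]\label{lemSize}
There is a computable function $g_0$ such that every sporadic hitting time is at most $g_0(t)\,2^{\poly}$.
\end{lemma}

\begin{proof}
Let $n>2^{\poly}$ be a sporadic hitting time. By Lemma \ref{lemLargeDelta}, $\delta\le\psi(t)$. Put $k=\psi(t)!$, and let $F\subseteq K$ be generated by the numbers $\lambda_C^L$. There are at most $\delta$ of them and they are permuted by conjugation, so $[F:\QQ]\le k$. The different of a compositum divides the product of the differents, so
\[
\Delta_F\le\Delta_K\le\sum_\lambda\Delta_{\QQ(\lambda)}\le\poly.
\]

Choose $w\in\mathcal W$ such that not all $P^w_{C,n}$ are zero. For each class with $P^w_{C,n}\ne0$, put
\[
x_C=P^w_{C,n}(n)\lambda_C^n=\sum_{\lambda\in C}p^w_\lambda(n)\lambda^n.
\]
These numbers are nonzero by (H2), and their sum is $w(\theta^n)=0$. An automorphism of $K$ that fixes $F$ maps each class to itself, so $x_C\in F$.

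Take a minimal nonempty vanishing subsum. It has at least two and at most $k$ terms. Divide it by one of them, $x_B$. Writing $n=r+Lm$ with $0\le r<L$, we have
\[
x_C/x_B=a_C\,(\lambda_C^L/\lambda_B^L)^m,\qquad a_C\in F,\quad h(a_C)\le2^{\poly}\log n.
\]
Hence $\rad_F(x_C/x_B)\le2h(a_C)+2Lh(\lambda_C/\lambda_B)\le2^{\poly}\log n$. For a class $C\ne B$ in the subsum, Lemma \ref{lemCancel} now gives
\[
nh(\lambda_C/\lambda_B)-\poly\cdot\log n\le h(x_C/x_B)\le C_1(k)\,2^{\poly}\log n.
\]
By (H4), $n/\log n\le C_1(k)2^{\poly}$. Since $\log n\le\sqrt n$, we may take $g_0(t)=C_1(\psi(t)!)^2$.
\end{proof}

\section{Proofs of Theorems}

\begin{proof}[Proof of Theorem \ref{thmMain}]
The algorithm has four steps.
\begin{enumerate}
\item Test directly the times smaller than the ambient dimension $d$. If $A^dx=0$, all later times are hitting times and we stop. Otherwise pass to the instance of Lemma \ref{lemNormal}. Its hitting times will be shifted back by $d$ on output.
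\item Compute the bound $N=g_0(t)2^{\poly}$ of Lemma \ref{lemSize}.
\item Compute the list of residues $r\in[0,L)$ from Lemma \ref{lemPeriodic}, and the list of integers $n$ from Lemma \ref{lemSporadic}.
\item Output each listed $n$ that passes the test described below. Output the progression $r+L\NN$ for each listed $r$ such that $r+iL$ passes the test for all $0\le i<\deg f$.
\end{enumerate}

To test a time $n$ we ask whether the integers $w(\theta^n)$, for $w\in\mathcal W$, are all zero. Repeated squaring in $\ZZ[X]/(f)$ gives each of them a division-free straight-line program of length $(\ell+\log(n+2))^{O(1)}$. Evaluation modulo random integers tests such a program for zero in polynomial time \cite{Sch}. It always accepts the value zero, and accepts a nonzero value with probability at most $1/2$.

Let $E=2^t(\ell+\log N)^{O(1)}$ bound the number of programs. We repeat each test $\lceil\log_2E\rceil+1$ times, so that with probability at least $1/2$ no nonzero value is accepted. In that event the output consists of hitting times. Conversely, every periodic hitting time has its residue in the first list, and every sporadic one is at most $N$ and so lies in the second. These always pass their tests. Thus the algorithm computes $\Hit$.

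Steps (1), (3) and (4) take time $2^t(\ell+\log N)^{O(1)}$, where $\log N\le\log g_0(t)+\poly$. The time needed to evaluate $g_0(t)$ is a computable function of $t$. The total is $g(t)\ell^{O(1)}$ with $g$ computable.
\end{proof}

The Cancellation Bound was used only in step (2). The next two proofs replace that step.

\begin{proof}[Proof of Theorem \ref{thmClassical}]
By Lemma \ref{lemLargeDelta}, we may take $N=N_0=2^{\poly}$ in step (2). The running time is then $2^t\poly$, which settles the case $t\le3$. If $t\ge4$ and $\delta>\psi(t)$, then $d\ge\delta>\psi_0(t)\ge2^{t/2}$. So $2^t\le d^2$, and the time is again polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmBounded}]
Use the given $N$ in step (2), and truncate the final output to $[0,N]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLower}]
Take a $3$-CNF formula with $a$ variables and $b$ clauses. Write a negated variable $z$ as $1-z$. Replace each clause $l_1\vee l_2\vee l_3$ by the equation $l_1+l_2+l_3+s+s'=3$, with two new unknowns $s,s'$. The resulting linear system has $m=a+2b$ unknowns. It has a solution in $\{0,1\}^m$ exactly when the formula is satisfiable.

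Let $p_1,\dots,p_m$ be the first $m$ primes. Use coordinates $y_{i,j}$, with $0\le j<p_i$, on $\bigoplus_i\QQ^{p_i}$. Let $A$ shift each block cyclically by one position, and let $x$ have a $1$ in position $0$ of each block and zeros elsewhere. Define $U$ by two sets of equations. The first is $y_{i,j}=0$ for $j\ge2$. The second is our linear system, with $y_{i,1}$ in place of the $i$th unknown and $y_{1,0}+y_{1,1}$ in place of the constant $1$. Then $t\le2m$ and $\ell=m^{O(1)}$.

We have $A^nx\in U$ exactly when the residues $n\bmod p_i$ all lie in $\{0,1\}$ and solve the system. By the Chinese remainder theorem, the formula is satisfiable exactly when there is a hitting time $n\le N=p_1\cdots p_m$. An algorithm as in the statement would therefore decide satisfiability in randomized time $2^{o(a+b)}$. By the sparsification lemma \cite{IPZ}, this contradicts the randomized Exponential Time Hypothesis.
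\end{proof}

\section{Concluding remarks}

Theorems \ref{thmMain} and \ref{thmBounded} extend to affine targets. Given a target $u+U$, replace $A$ by $A\oplus1$, replace $x$ by $(x,1)$, and take the span of $(u,1)$ and $U\times\{0\}$ as the new target. This raises $t$ by one.

Randomness is used only to test whether $A^nx\in U$ for a time $n$ given in binary. We do not obtain a deterministic polynomial-time algorithm, even for $t=2$. A deterministic version of this test would give one for every fixed $t$.

The function $g$ in Theorem \ref{thmMain} is computable but not explicit, since $C_0$ is found in \cite{Baccetti} by a search through proofs. If the sporadic hitting times were at most $2^{\ell^{O(1)}}$ uniformly in $t$, then our algorithm would solve the full problem in time $2^t\ell^{O(1)}$. By Lemma \ref{lemLargeDelta}, such a bound is missing only when $t\ge4$ and $\delta\le\psi(t)$.

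\begin{thebibliography}{99}

\bibitem{Baccetti} F. Baccetti, \emph{The Skolem problem in arbitrary order and positivity for simple recurrences}, preprint, arXiv:2612.33319, 2026.

\bibitem{Bacik} P. Bacik, \emph{Completing the picture for the Skolem Problem on order-4 linear recurrence sequences}, TheoretiCS \textbf{4} (2025).

\bibitem{BOW} P. Bacik, J. Ouaknine and J. Worrell, \emph{On the complexity of the Skolem Problem at low orders}, arXiv:2507.11234, 2025.

\bibitem{BV} P. Bacik and A. Varonka, \emph{On the Subspace Orbit Problem and the Simultaneous Skolem Problem}, LICS 2026, Article 49; arXiv:2601.18349.

\bibitem{BW} A. Baker and G. W\"ustholz, \emph{Logarithmic forms and group varieties}, J. Reine Angew. Math. \textbf{442} (1993), 19--62.

\bibitem{BP} V. D. Blondel and N. Portier, \emph{The presence of a zero in an integer linear recurrent sequence is NP-hard to decide}, Linear Algebra Appl. \textbf{351--352} (2002), 91--98.

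\bibitem{BuL} J. A. Buchmann and H. W. Lenstra, Jr., \emph{Approximating rings of integers of number fields}, J. Th\'eor. Nombres Bordeaux \textbf{6} (1994), 221--260.

\bibitem{BL} Y. Bugeaud and M. Laurent, \emph{Minoration effective de la distance $p$-adique entre puissances de nombres alg\'ebriques}, J. Number Theory \textbf{61} (1996), 311--342.

\bibitem{Buium} A. Buium, \emph{An approximation property for Teichm\"uller points}, Math. Res. Lett. \textbf{3} (1996), 453--457.

\bibitem{COW} V. Chonev, J. Ouaknine and J. Worrell, \emph{On the complexity of the Orbit Problem}, J. ACM \textbf{63} (2016), Article 23.

\bibitem{Everett} S. Everett, \emph{Deciding subspace reachability problems with application to Skolem's Problem}, arXiv preprint, October 2024.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci. \textbf{63} (2001), 512--530.

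\bibitem{JH} W. Jian and K. He, \emph{Decidability of the Skolem Problem for integer linear recurrence sequences}, preprint, arXiv:2612.20482, 2026.

\bibitem{KL} R. Kannan and R. J. Lipton, \emph{Polynomial-time algorithm for the orbit problem}, J. ACM \textbf{33} (1986), 808--821.

\bibitem{Lenstra} H. W. Lenstra, Jr., \emph{Algorithms in algebraic number theory}, Bull. Amer. Math. Soc. \textbf{26} (1992), 211--244.

\bibitem{MST} M. Mignotte, T. N. Shorey and R. Tijdeman, \emph{The distance between terms of an algebraic recurrence sequence}, J. Reine Angew. Math. \textbf{349} (1984), 63--76.

\bibitem{OpenAI} OpenAI, \emph{Vojta's conjecture and strong Bombieri--Lang}, preprint, December 2026.

\bibitem{Sch} A. Sch\"onhage, \emph{On the power of random access machines}, ICALP 1979, Lecture Notes in Comput. Sci. \textbf{71}, 520--529.

\bibitem{TV} J. Tate and J. F. Voloch, \emph{Linear forms in $p$-adic roots of unity}, Internat. Math. Res. Notices (1996), no. 12, 589--601.

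\bibitem{Ver} N. K. Vereshchagin, \emph{Occurrence of zero in a linear recursive sequence}, Mat. Zametki \textbf{38} (1985), 177--189.

\bibitem{Wald} M. Waldschmidt, \emph{Diophantine Approximation on Linear Algebraic Groups}, Springer, 2000.

\end{thebibliography}

\end{document}
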